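# Separated Latent MDPs: The Exact Planning Exponent and a Sharp Accuracy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Daskalakis, Golowich and Rakhlin related the complexity of $\delta$-strongly separated latent MDPs to the time needed to identify the hidden context. We show that the exact limits are set by a shorter time, the one needed to place the context in a list of bounded size. With $L$ contexts and accuracy $\varepsilon$, this time is
$$H_{\rm list}=\Big(\tfrac23+O(\delta)\Big)\,\delta^{-2}\Big(\sqrt{\log L}+\sqrt{\log(1/\varepsilon)}\Big)^2,$$
and we give a formula for every $\delta\in(0,1)$. With $S$ states and $A$ actions, planning takes time $(SA)^{(1+\gamma)H_{\rm list}}$ up to polynomial factors, for any fixed $\gamma>0$. Under the strong exponential time hypothesis, the exponent $(1-\gamma)H_{\rm list}$ is impossible. When $LS=\varepsilon^{-o(1)}$, the same quantity is, unconditionally, the sharp horizon threshold for learning from polynomially many episodes. At $1+\gamma$ times the threshold, the optimal degree of the polynomial is $\Theta(\log(1/\gamma))$.

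## 1 Introduction

A reinforcement learning agent often lacks some information that stays fixed while it acts, such as the type of a user or the condition of a patient. Latent Markov decision processes (LMDPs) model this situation. In each episode, one of $L$ MDPs, the *context*, is drawn at random. The agent sees the states but not the context. In general, learning an LMDP takes a number of episodes exponential in $L$ (Kwon et al., 2021).

A standard remedy is *$\delta$-strong separation*: at every state and action, the transition laws of any two contexts are at total variation distance at least $\delta$. Chen et al. (2024) obtained nearly matching bounds under this condition.

- Learning is sample-efficient once the horizon satisfies $H\ge(10\log(LS/\varepsilon\delta)+O(1))/\delta^2$. For small $\delta$, no fixed polynomial suffices at $H=\log(1/\varepsilon)/(40\delta^2)$ (their Corollary 4.4 and Theorem D.2).
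- Planning takes time $(SA)^{2\delta^{-2}\log(L/\varepsilon)}$, up to polynomial factors. Under the exponential time hypothesis (ETH), the exponent of $A$ is optimal up to an unspecified constant and a factor $\log\log L$ (their Theorems 5.2, 5.4 and 5.5).

Both of their algorithms wait until the history identifies the context. This leaves open whether the wait is necessary and what the correct constants are. The constants matter: in planning, a constant multiplies a growing exponent, so any improvement saves more than a polynomial factor.

**Our contributions.** We define a list-decoding horizon $H_{\rm list}(L,\varepsilon,\delta)$ and prove matching lower and upper bounds in terms of it, for every fixed $\delta\in(0,1)$.

For planning, the exponent of $SA$ can be lowered to $(1+\gamma)H_{\rm list}$ (Theorem 5.1). Under the strong exponential time hypothesis (SETH), it cannot be lowered to $(1-\gamma)H_{\rm list}$, for any fixed polynomial relation between $A$, $L$ and $1/\varepsilon$ (Theorem 5.3). As $\delta\to0$, the optimal exponent is between one third and two thirds of the previous one. It is not a function of $\log(L/\varepsilon)$ alone.

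For learning with $LS=\varepsilon^{-o(1)}$, the threshold is $(1+o(1))\log(1/\varepsilon)/I(\delta)$, where $I(\delta)\sim\frac32\delta^2$ is explicit (Theorems 3.1 and 4.1). The constant previously placed between $1/40$ and $10$ therefore tends to $2/3$. We also determine how the degree of the sample complexity diverges at the threshold (Corollary 4.2). We do not determine the learning threshold when $\log(LS)$ is comparable to $\log(1/\varepsilon)$.

In particular, identifying the context is unnecessary. Distinguishing two coins with heads probabilities $(1\pm\delta)/2$ to error $\varepsilon$ takes about $2\delta^{-2}\log(1/\varepsilon)$ steps, which is three times the learning threshold.

### 1.1 Related works

**Planning with hidden state.** Golowich et al. (2022) gave a quasi-polynomial planner for observable POMDPs and an ETH lower bound. Dobson et al. (2026) extended the upper bound to a weaker decodability condition. These works do not determine the leading constant of the exponent.

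**Learning latent MDPs.** Kwon et al. (2021) studied strong separation and constructed the combination lock used below. Kwon et al. (2024) learn LMDPs without separation, with a polynomial whose degree grows with $L$. Our upper bound builds on the operator analysis of revealing POMDPs (Liu et al., 2022) and the two-phase analysis of Chen et al. (2024).

**List decoding.** The link between lists and the sphere-packing exponent is classical (Shannon et al., 1967). The function $\psi_\delta$ below is a reparametrized, worst-case form of the function $E_0$ of Gallager (1965). For finitely many fixed i.i.d. hypotheses, the exponents of exclusion and of list testing are given by Mishra et al. (2024) and Park and Lee (2026). We need a bound that holds for controlled dynamics and for exponentially many hypotheses. The factor $3$ comes from the classical inequality between the Gini mean difference and the standard deviation (Glasser, 1962), which is tight for the uniform law.

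## 2 Preliminaries

**Latent MDPs.** An LMDP has $S$ states, $A\ge2$ actions, horizon $H$ and at most $L$ contexts. Context $m$ has weight $\rho_m$, initial law $\nu_m$ and a time-independent kernel $T_m(\cdot\mid s,a)$. The rewards $R_h(s,a)\ge0$ are known, and $\sum_h\max R_h\le1$. Policies may depend on the history. We write $V(\pi)$ for the expected total reward and $V^\star$ for its maximum. The LMDP is *$\delta$-strongly separated* if
$$D_{\rm TV}\big(T_m(\cdot\mid s,a),T_l(\cdot\mid s,a)\big)\ge\delta\qquad\text{for all }s,a\text{ and all }m\ne l.$$

**Forward vectors.** For a history $\tau_h=(s_1,a_1,\dots,s_h)$, put
$$\alpha(\tau_h)_m=\rho_m\nu_m(s_1)\prod_{j<h}T_m(s_{j+1}\mid s_j,a_j),\qquad \pi(\tau_h)=\prod_{j<h}\pi(a_j\mid\tau_j).$$
The joint probability of $(m,\tau_h)$ under $\pi$ is $\pi(\tau_h)\alpha(\tau_h)_m$. A transition multiplies $\alpha$ by the diagonal matrix $D_{s,a,s'}=\operatorname{diag}_m T_m(s'\mid s,a)$. Given $k$, the *list* $\Lambda(\tau)$ consists of the indices of the $k$ largest entries of $\alpha(\tau)$, with ties broken by index. If there are fewer than $k$ contexts, it contains them all.

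**Notation.** Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm or its operator norm. The constants $c,C>0$ depend only on $\delta$, and $C_\gamma$ may also depend on $\gamma$. Their values may change between occurrences.

### 2.1 The list-decoding horizon

Let $U$ be uniform on $[-1,1]$, and write $\mathbb Ef$ for $\mathbb Ef(U)$. Call $f\ge0$ *$\delta$-feasible* if $\mathbb Ef=1$ and $\mathbb E[Uf]\ge\delta$.

**Definition 2.1.** For $t\in(0,1)$, let $\psi_\delta(t)=-\log\sup\{\mathbb Ef^t: f\text{ is }\delta\text{-feasible}\}$. Set
$$H_{\rm list}(L,\varepsilon,\delta)=\inf_{0<t<1}\frac{t\log(1/\varepsilon)+(1-t)\log L}{\psi_\delta(t)},$$
$$I(\delta)=\max_{0\le\lambda<1/(1-\delta)}\mathbb E\log\big(1+\lambda(\delta-U)\big).$$

**Lemma 2.2.** Let $\delta\in(0,1)$, $k\ge2$ and $\delta_k=(1-1/k)\delta$.

(a) $I(\delta)t-Ct^2\le\psi_\delta(t)\le I(\delta)t$ for $t\le1/2$.

(b) $c\min(t,1-t)\le\psi_\delta(t)\le C\min(t,1-t)$, and $\psi_{\delta_k}(t)\ge(1-C/k)\psi_\delta(t)$.

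(c) As $\delta\to0$, $\psi_\delta(t)=(\frac32+O(\delta))\delta^2t(1-t)$ uniformly in $t$.

Part (b) gives $H_{\rm list}=\Theta_\delta(\log(L/\varepsilon))$. Parts (a) and (c) give $I(\delta)=(\frac32+O(\delta))\delta^2$. Part (c) also gives the formula in the abstract, because $\inf_t\{x/(1-t)+y/t\}=(\sqrt x+\sqrt y)^2$.

Both upper bounds rest on the following proposition.

**Proposition 2.3 (List decoding).** Let $k\ge2$ and $W-1>H_{\rm list}(L,\eta,\delta_k)$. In any $\delta$-strongly separated LMDP and under any policy, the context lies in $\Lambda(\tau_W)$ with probability at least $1-\eta$.

A list of size $O_\delta(1/\gamma)$ thus suffices to come within a factor $1+\gamma$ of $H_{\rm list}$, whatever the value of $L$. The proofs are in Appendix A.

## 3 Hardness of learning up to the threshold

**Theorem 3.1.** For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $\gamma\in(0,c)$, let $\varepsilon$ be sufficiently small in terms of $\delta$ and $\gamma$, and suppose
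$$\log(1/\gamma)\le H\le(1+\gamma)\frac{\log(1/\varepsilon)}{I(\delta)}.$$
For every $A\ge2$ there is a class of $\delta$-strongly separated LMDPs with horizon $H$, $A$ actions, $L\le1/\gamma$ and $S\le H^{C_\gamma}$, on which finding an $\varepsilon$-optimal policy with probability $3/4$ requires at least $A^{c\log(1/\gamma)}$ episodes.

**Proof idea.** As in Theorem D.2 of Chen et al. (2024), a long prefix occasionally leaves the context hidden, and a combination lock follows. We use a prefix in which every observation assigns the same $L$ likelihood values to the contexts, in permuted order. With optimally chosen values, the lock is reached with probability at least $e^{-(1-1/(2L))I(\delta)H}$, up to polynomial factors in $H$. Secret sharing keeps a lock of length $\Omega(\log L)$ strongly separated without disclosing its key. The proof is in Appendix B.

## 4 Learning just above the threshold

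**Theorem 4.1.** Let $\delta\in(0,1)$ and $\gamma,\varepsilon\in(0,1/2]$. If
$$H\ge(1+\gamma)\frac{\log(1/\varepsilon)}{I(\delta)}+C_\gamma\log(2LS),$$
then an $\varepsilon$-optimal policy of any $\delta$-strongly separated LMDP can be learned with probability $3/4$ from
$$A^{C\log(1/\gamma)}\,(2LSH)^{C_\gamma}\,\varepsilon^{-2}$$
episodes.

**Algorithm.** Fix an action $a_0$ and a window length $w=O_\delta(\log(1/\gamma))$. To *test* a policy $\pi$, do the following for each step $h$. Estimate the trajectory law of the policy that follows $\pi$ before step $h$, acts uniformly for $w$ steps, and then plays $a_0$. Discard all models inconsistent with the estimate.

1. Start with all $\delta$-strongly separated models, and test an arbitrary policy.
2. While two surviving models have trajectory laws more than $2\varepsilon$ apart in $\ell_1$ under some policy, test that policy.
3. Output an optimal policy of any survivor.

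The analysis is in Appendix C. To obtain the sharp constant, the list-decoding error must enter the final error linearly, with a coefficient independent of $A$. The main difficulty is that the true model and a candidate may have unrelated lists. Lemma C.2 shows that their truncated forward vectors are nevertheless approximately related by a bounded linear map.

**Corollary 4.2.** Fix $\delta$. Consider $\delta$-strongly separated LMDPs with $L,S\le\exp\sqrt{\log(1/\varepsilon)}$ and $H=\lfloor(1+\gamma)\log(1/\varepsilon)/I(\delta)\rfloor$. Let $d(\gamma)$ be the infimum of those $d$ for which $(A/\varepsilon)^d$ episodes suffice for all $A\ge2$ and all sufficiently small $\varepsilon$. Then
$$d(\gamma)=\infty\ \text{ for }-1<\gamma\le0,\qquad d(\gamma)=\Theta_\delta(\log(1/\gamma))\ \text{ as }\gamma\downarrow0.$$

The lower bounds follow from Theorem 3.1 with $A=\lceil1/\varepsilon\rceil$. When $\gamma\le0$, that theorem applies with arbitrarily small positive parameter. The upper bound is Theorem 4.1 with $\gamma/2$.

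## 5 The exact exponent of planning

In this section the model is given as input. The upper bound counts arithmetic operations.

**Theorem 5.1.** Fix $\delta,\gamma\in(0,1)$. Given a $\delta$-strongly separated LMDP and $\varepsilon\le1/2$, a deterministic algorithm computes an $\varepsilon$-optimal policy, and $V^\star$ to within $\varepsilon$, in time
$$(SA)^{(1+\gamma)H_{\rm list}(L,\varepsilon,\delta)}\cdot(LSAH/\varepsilon)^{C_\gamma}.$$

The algorithm enumerates histories until the list is reliable, and then plans on a grid of beliefs over the list. Its exponent is optimal under the following hypothesis.

**Conjecture 5.2 (SETH; Impagliazzo and Paturi, 2001).** For every $\beta>0$ there is $\ell$ such that $\ell$-SAT on $n$ variables cannot be decided in time $O(2^{(1-\beta)n})$.

**Theorem 5.3.** Assume SETH. Fix $\delta,\gamma\in(0,1)$ and rationals $b_1,b_2>0$. No algorithm running in time $O\big((SA)^{(1-\gamma)H_{\rm list}(L,\varepsilon,\delta)}\big)$ computes $V^\star$ to within $\varepsilon$ for all $\delta$-strongly separated LMDPs with
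$$\varepsilon=A^{-b_1},\qquad L=\lceil A^{b_2}\rceil,\qquad H\le H_{\rm list}(L,\varepsilon,\delta),\qquad S\le e^{(\log\log A)^2}.$$

On these instances the time complexity is therefore $A^{(1+o(1))H_{\rm list}}$, with an exponent of order $\log A$.

**Proof idea.** Following Chen et al. (2024), actions assign blocks of variables and each context checks one clause. We give each clause many contexts, whose observations form an almost pairwise independent code. With probability greater than $2\varepsilon$, whichever clause the agent violates turns out to be the one being checked. Both proofs are in Appendix D.

## Appendix A: Proofs for Section 2

### A.1 Proof of Lemma 2.2

The objective defining $I=I(\delta)$ is concave in $\lambda$. Its derivative is $\delta$ at $0$ and tends to $-\infty$ at $1/(1-\delta)$, so the maximizer is interior. At the maximizer let $g=1+\lambda(\delta-U)$ and $f_\star=1/g$. The first-order condition $\mathbb E[(\delta-U)/g]=0$ gives
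$$\mathbb Ef_\star=1,\qquad \mathbb E[Uf_\star]=\delta,\qquad -\mathbb E\log f_\star=I.\tag{1}$$
The function $f_\star$ is increasing and is bounded away from $0$ and $\infty$.

(a) Jensen's inequality gives $\mathbb Ef_\star^t\ge e^{-tI}$ for every $t$. Conversely, any feasible $f$ has $\mathbb E[fg]\le1$. Hölder's inequality then gives $\mathbb Ef^t\le(\mathbb Eg^{-t/(1-t)})^{1-t}$. Since $\log g$ is bounded and has mean $I$, this is at most $e^{-tI+Ct^2}$.

(b) Jensen's inequality under the density $f_\star$ gives $\mathbb Ef_\star^t\ge\exp(-(1-t)\mathbb E[f_\star\log f_\star])$. Together with $\mathbb Ef_\star^t\ge e^{-tI}$, this proves the upper bound.

The function $\psi_\delta$ is nonnegative, and it is concave as an infimum of concave functions. Hence $\psi_\delta(t)\ge2\min(t,1-t)\psi_\delta(1/2)$. Moreover $\psi_\delta(1/2)>0$, because every feasible $f$ satisfies
$$\delta\le\mathbb E|f-1|\le2\sqrt{1-(\mathbb E\sqrt f)^2}.$$

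Finally, the supremum in Definition 2.1 is concave in $\delta$, so $\psi_\delta(t)$ is convex in $\delta$. With $\delta'=(1+\delta)/2$, the two bounds just proved give
$$\psi_\delta(t)-\psi_{\delta_k}(t)\le\frac{\delta}{k}\cdot\frac{\psi_{\delta'}(t)}{\delta'-\delta}\le\frac Ck\psi_\delta(t).$$

(c) Assume $\delta\le1/12$. Let $\phi(x)=\frac{1+t(x-1)-x^t}{t(1-t)}$. Then $\phi(1)=\phi'(1)=0$ and $\phi''(x)=x^{t-2}$. For feasible $f$ we have $1-\mathbb Ef^t=t(1-t)\mathbb E\phi(f)$. The feasible choice $f=1+3\delta U$ has $\mathbb E\phi(f)\le\frac32\delta^2(1-3\delta)^{-2}$.

For $|y|\le1/4$, the concave function $y(x-1)-\phi(x)$ attains its maximum in $|x-1|\le4|y|$, since $\phi''\ge1/4$ on $(0,2]$. On that range $\phi''\ge(1+4|y|)^{-2}$. Therefore
$$\phi(x)\ge y(x-1)-\tfrac12y^2(1+4|y|)^2\qquad\text{for all }x\ge0.$$
Taking $y=3\delta U$ gives $\mathbb E\phi(f)\ge3\delta^2-\frac32\delta^2(1+12\delta)^2$ for every feasible $f$. The two bounds prove (c). ∎

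### A.2 Proof of Proposition 2.3

Let $U'$ be an independent copy of $U$. Since $\mathbb E[\operatorname{sign}(U-U')\mid U]=U$, every integrable $f$ satisfies
$$\tfrac12\mathbb E|f(U)-f(U')|\ge\mathbb E[Uf],\quad\text{with equality if $f$ is nondecreasing.}\tag{2}$$

We may assume there are more than $k$ contexts. Fix $t\in(0,1)$, and let $\mathcal D$ be the set of probability vectors on the contexts with all entries at most $1/k$. Such capped weights are familiar from online learning (Warmuth and Kuzmin, 2008). For $\alpha\ge0$ define
$$\Phi(\alpha)=\max_{w\in\mathcal D}\prod_{m:w_m>0}\big(\alpha_m w_m^{-1/t}\big)^{w_m}.$$

**Step 1: $\Phi$ bounds the mass outside the list.** Without the cap, the maximum equals $(\sum_m\alpha_m^t)^{1/t}$ and is attained at $w\propto\alpha^t$. Thus $\Phi(\alpha)\le L^{1/t-1}\|\alpha\|$.

Let $\bar\alpha$ be $\alpha$ clipped at its $k$-th largest entry. If $\bar\alpha\neq0$, the vector $w\propto\bar\alpha^t$ has its $k$ largest entries equal, so it lies in $\mathcal D$. Hence $\Phi(\alpha)\ge(\sum_m\bar\alpha_m^t)^{1/t}\ge\|\bar\alpha\|$. In all cases, $\Phi(\alpha)$ is at least the mass outside the $k$ largest entries.

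**Step 2: a linearization.** If $\Phi(\alpha)=0$, then $\alpha$ has fewer than $k$ positive entries, and $\Phi$ stays zero after any transition. Otherwise let $w^\star$ be the maximizer, and put $F(w)=\sum_mw_m\log(\alpha_m^t/w_m)$.

The vector $w^\star$ is the relative-entropy projection of the normalized $\alpha^t$ onto the convex set $\mathcal D$. The Pythagorean inequality (Csiszár, 1975) gives $F(w)\le F(w^\star)-\mathrm{KL}(w\|w^\star)$ on $\mathcal D$. For $p\ge0$, the Gibbs variational formula then yields
$$\Phi\big((\alpha_mp_m)_m\big)\le\Phi(\alpha)\Big(\sum_mw^\star_mp_m^t\Big)^{1/t}.\tag{3}$$

**Step 3: contraction.** Fix $(s,a)$. For each $s'$, let $f_{s'}$ be a nondecreasing function such that $f_{s'}(U)$ has the law of $T_m(s'\mid s,a)$ with $m\sim w^\star$. Their sum $f$ has mean one. By (2),
$$\mathbb E[Uf]=\sum_{m,l}w^\star_mw^\star_l\,D_{\rm TV}\big(T_m(\cdot\mid s,a),T_l(\cdot\mid s,a)\big)\ge\delta\Big(1-\sum_m(w^\star_m)^2\Big)\ge\delta_k.$$
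By (3) and the reverse Minkowski inequality,
$$\sum_{s'}\Phi(D_{s,a,s'}\alpha)\le\Phi(\alpha)\sum_{s'}(\mathbb Ef_{s'}^t)^{1/t}\le\Phi(\alpha)(\mathbb Ef^t)^{1/t}\le\Phi(\alpha)e^{-\psi_{\delta_k}(t)/t}.$$

Iterating, the probability that the list misses the context is at most
$$\sum_{\tau_W}\pi(\tau_W)\Phi(\alpha(\tau_W))\le\Big(L^{1-t}e^{-(W-1)\psi_{\delta_k}(t)}\Big)^{1/t}.$$
By the assumption on $W$, some $t$ makes this at most $\eta$. ∎

## Appendix B: Proofs for Section 3

### B.1 Three ingredients

**The lock** (Kwon et al., 2021). There is a key $\theta\in[A]^{n-1}$, a hidden index $z\in[n]$, and a visible flag that starts *alive*. A dead flag stays dead. At position $j<n$, action $a$ kills the flag exactly when
$$(z\le j\text{ and }a\ne\theta_j)\quad\text{or}\quad(z=j+1\text{ and }a=\theta_j).$$
At position $n$, the flag dies unless $z=1$.

Fix an action sequence. By induction, exactly one index in $[j]$ arrives alive at position $j$. For $j<n$, exactly one of that index and $j+1$ dies there. The last survivor is $1$ if and only if the first $n-1$ actions equal $\theta$. So for uniform $z$, a wrong key makes the position of death uniform on $[n]$. The right key replaces death at position $n$ by survival.

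**Hiding the index.** The next lemma is linear secret sharing (Massey, 1993) with a random code.

**Lemma B.1.** There are a prime $q$ and an integer $C_0\ge10$, depending only on $\delta$, such that the following holds for $n=q^r$ and $d=C_0n$. There are distributions $\mu_y$, $y\in\mathbb F_q^d$, on a finite set, at pairwise total variation distance at least $\delta$. For uniform $y$, a tuple of $n$ samples drawn independently from $\mu_y$ is independent of $(y_1,\dots,y_r)$.

*Proof.* Take $q\ge2/(1-\delta)$ and independent uniform vectors $v_1,\dots,v_M\in\mathbb F_q^d$, where $M=C_1d$. We require two properties.

- Each $y\ne0$ has $\langle v_i,y\rangle\ne0$ for at least $\delta M$ indices. By Hoeffding's inequality, this fails with probability at most $q^de^{-M(1-\delta)^2/2}$, which is below $1/2$ for large $C_1$.
- Any $n$ of the $v_i$, together with $e_1,\dots,e_r$, are linearly independent. This fails with probability at most $\binom Mnq^{r+n-d}\le(eC_1C_0q^{2-C_0})^n$, which is below $1/2$ for large $C_0$.

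Fix vectors with both properties, and let $\mu_y$ be the law of $(i,\langle v_i,y\rangle)$ for uniform $i$. The first property gives the separation. The second gives the independence, conditionally on the sampled indices. ∎

**Likelihood values for the prefix.**

**Lemma B.2.** For all sufficiently large $L$ there are $x_1,\dots,x_L>0$ with mean one such that
$$\frac1{2L(L-1)}\sum_{i\ne j}|x_i-x_j|\ge\delta,\qquad-\frac1L\sum_i\log x_i\le\Big(1-\frac1{2L}\Big)I(\delta).$$

*Proof.* Let $\bar f$ be obtained by averaging $f_\star$ over $L$ equal subintervals of $[-1,1]$, with values $\bar x_i$. Each point is within $1/L$ of its interval's midpoint, and the oscillations of $f_\star$ over the intervals sum to at most $f_\star(1)$. Hence $\mathbb E[U\bar f]\ge\delta-f_\star(1)/L^2$.

Put $x_i=(1-\frac1{2L})\bar x_i+\frac1{2L}$. By (2), the first quantity in the lemma is at least
$$\Big(1-\frac1{2L}\Big)\frac L{L-1}\Big(\delta-\frac{f_\star(1)}{L^2}\Big),$$
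which is at least $\delta$ for large $L$. The second inequality follows from (1) and the concavity of the logarithm. ∎

### B.2 Proof of Theorem 3.1

Let $n=q^r$ be the largest power of $q$ for which $L:=q^{C_0n}\le1/(2\gamma)$. For small $\gamma$, both $n$ and $L$ are large, $n\ge c\log(1/\gamma)$, and $n+1\le\log(1/\gamma)\le H$. The contexts are the vectors $y\in\mathbb F_q^{C_0n}$. The index $z\in[n]$ of a context is read from its first $r$ coordinates. Put $J=H-n-1$.

**Construction.** Let $\mathcal O$ be the set of bijections from the contexts to $[L]$. During the first $J$ transitions, context $y$ draws $\sigma\in\mathcal O$ with probability $x_{\sigma(y)}/L!$, whatever the action. The state records how often each $\sigma$ has occurred. These transitions are $\delta$-separated by Lemma B.2.

Fix a count vector $s^\circ$ with total $J$ whose entries differ by at most one. This state is the first position of the lock with key $\theta$. Later lock states record the position, the flag and a fresh sample from $\mu_y$. These transitions are $\delta$-separated by Lemma B.1. The reward is one if the flag is alive at step $H$, after all $n$ lock transitions.

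From every other count vector with total $J$, from the final lock states, and from all terminal states, context $y$ moves to its own terminal state $\bot_y$. The LMDP is therefore $\delta$-strongly separated, and $S\le H^{C_\gamma}$.

**Reaching the lock.** Let $p_y$ be the probability that context $y$ reaches $s^\circ$. A balanced count vector is a most likely one under the uniform law on $\mathcal O$, and there are at most $(J+1)^{L!}$ count vectors. Hence
$$p_y\ge(J+1)^{-L!}\prod_\sigma x_{\sigma(y)}^{\,s^\circ_\sigma}\ge H^{-C_\gamma}e^{-(1-\gamma)I(\delta)J}\ge H^{-C_\gamma}\varepsilon^{1-\gamma^2}.$$

Choose the weights $\rho_y\propto1/p_y$. Within one context, all observation sequences leading to $s^\circ$ are equally likely. The posterior is therefore uniform after each of them. The lock is reached with probability $p\ge\min_yp_y$, and $p>2n\varepsilon$ for small $\varepsilon$.

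**Counting keys.** Define a reference environment $P_0$ with the same prefix and the same law of lock samples. In $P_0$, the flag dies at an independent uniform position in $[n]$. By Lemma B.1 and the lock property, model $\theta$ and $P_0$ give the same probability to every trajectory on which the key $\theta$ is not played.

Let $g_\theta(\pi)$ be the probability under $P_0$ that $\pi$ plays $\theta$, given that it arrives alive at position $n$. Then $\sum_\theta g_\theta(\pi)=1$. In model $\theta$ we have $V(\pi)=pg_\theta(\pi)/n$ and $V^\star=p/n$. An $\varepsilon$-optimal policy must thus have $g_\theta(\pi)>1/2$, which holds for at most one key.

Consider a learner that uses $K$ episodes and outputs $\hat\pi$. Its success probability in model $\theta$ is at most
$$P_0(\theta\text{ is played in some episode})+P_0\big(g_\theta(\hat\pi)>1/2\big).$$
Summing over $\theta$ gives $\frac34A^{n-1}\le K+1$. Thus $K\ge A^{n-2}\ge A^{c\log(1/\gamma)}$. ∎

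## Appendix C: Proofs for Section 4

### C.1 Tools

For a model, let $M_{h,s}$ be the matrix whose $m$-th column is the law of $(s_{h+1},\dots,s_H)$ in context $m$, starting from $s_h=s$ and always playing $a_0$.

**Lemma C.1** (Chen et al., 2024, Proposition 2.4 and Lemma A.7). In a $\delta$-strongly separated LMDP, if $H-h\ge2\delta^{-2}\log(2K)$, then every submatrix of $M_{h,s}$ formed by at most $K$ columns has a left inverse of norm at most $2$.

The proof of the next lemma uses an error-weighted choice of a maximum-volume basis. This idea comes from column subset selection (Chierichetti et al., 2017).

**Lemma C.2.** Let $d\le k$ and $B=2(k+1)$. Let $X$ be a finite set of pairs $(x,y)$ with $x\in\mathbb R^d$ and $y$ $k$-sparse. Suppose that $\|M\|\le1$, and that $\|M'v\|\ge\|v\|/2$ for all $(k^2+k)$-sparse $v$. Then there is a linear map $G$ with $\|G\|\le B$ and
$$\|y-Gx\|\le B\|M'y-Mx\|\qquad\text{for all }(x,y)\in X.\tag{4}$$

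*Proof.* Add the pairs $(e_i,0)$ to $X$. For $u>0$, divide each pair by $\|M'y-Mx\|+u$. Choose $d$ rescaled pairs $(x_i,y_i)$ maximizing $|\det(x_1,\dots,x_d)|$, and define $Gx_i=y_i$.

By Cramer's rule, each rescaled pair has $x=\sum_ic_ix_i$ with $|c_i|\le1$. The vector $y-Gx=y-\sum_ic_iy_i$ is $(k^2+k)$-sparse, and
$$M'(y-Gx)=(M'y-Mx)-\sum_ic_i(M'y_i-Mx_i)$$
has norm at most $k+1$. Undoing the rescaling gives $\|y-Gx\|\le B(\|M'y-Mx\|+u)$. The added pairs give $\|G\|\le B(1+u)$. Take a limit point of $G$ as $u\to0$. ∎

We also need a form of the standard elliptical potential argument.

**Lemma C.3.** Let $\kappa\in(0,1)$, $B\ge1$ and $d\le L$. Put $J=\lceil C_2L\log(4LB/\kappa)\rceil$ for a large absolute constant $C_2$, and $\xi=\kappa/(L\sqrt J)$. There are no finite families $X_1,\dots,X_J$ of vectors in $\mathbb R^d$ and seminorms $N_j\le2B\|\cdot\|$ such that, for all $j$ and all $i<j$,
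$$\sum_{v\in X_j}\|v\|\le1,\qquad\sum_{v\in X_j}N_j(v)\ge\kappa,\qquad\sum_{v\in X_i}N_j(v)\le\xi.$$

*Proof.* Suppose they exist. An Auerbach basis for the quotient by the kernel of $N_j$ gives at most $L$ linear forms, each bounded by $N_j$, whose absolute values sum to at least $N_j$. One of them, $\varphi_j$, satisfies $\sum_{v\in X_j}|\varphi_j(v)|\ge\kappa/L$. So a signed sum $v_j$ of the vectors in $X_j$ has $\|v_j\|\le1$ and $\varphi_j(v_j)\ge\kappa/L$. Also $|\varphi_j(v_i)|\le\xi$ for $i<j$.

Let $\lambda=\xi^2/(4B^2L)$ and $\Sigma_j=\lambda\,\mathrm{Id}+\sum_{i<j}v_iv_i^\top$. Then $\varphi_j^\top\Sigma_j\varphi_j\le J\xi^2\le\varphi_j(v_j)^2$. By Cauchy–Schwarz, $v_j^\top\Sigma_j^{-1}v_j\ge1$, so each step at least doubles the determinant. Hence
$$2^J\le(1+J/\lambda)^L=(1+4B^2L^3J^2/\kappa^2)^L,$$
which is false for large $C_2$. ∎

### C.2 Proof of Theorem 4.1

We show that the algorithm returns a $2\varepsilon$-optimal policy. Halving $\varepsilon$ changes only the constants.

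**Parameters.** Let $k=\lceil C/\gamma\rceil$, $B=2(k+1)$ and
$$w=\lceil2\delta^{-2}\log(2k^2+2k)\rceil,\qquad H'=H-w,\qquad W=H'-\lceil2\delta^{-2}\log(2L)\rceil.$$
Put $Z=HSL^k$ and $\kappa=\varepsilon/(2Z)$. Take $J$ and $\xi$ from Lemma C.3, and set $\eta=\xi/(6B)$.

Since $\log(1/\varepsilon)\le CH$, we have $\eta\ge\varepsilon(2LSH)^{-C_\gamma}$, with no dependence on $A$. Lemma 2.2(a,b), with $t$ a small multiple of $\gamma$, gives
$$H_{\rm list}(L,\eta,\delta_k)\le(1+\gamma/2)\frac{\log(1/\varepsilon)}{I(\delta)}+C_\gamma\log(2LSH).$$
The term $C_\gamma\log H$ is at most $\gamma H/4$ plus a constant, and $(1-\gamma/4)(1+\gamma)\ge1+\gamma/2$. So the hypothesis on $H$, with a large enough constant, ensures $W-1>H_{\rm list}(L,\eta,\delta_k)$. By Proposition 2.3, the list at step $W$ fails with probability at most $\eta$, in every model and under every policy.

**Tests.** Write $P^\pi$ for the law of $\tau_H$ in the true model. Primes refer to a candidate model. For a fixed policy, the possible trajectory laws have an $\ell_1$ cover at scale $u$ of log-size $O(LS^2A\log(2LSH/u))$, obtained by rounding the parameters.

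Suppose a class of $N$ distributions contains one within $u$ of the truth. Then the minimum distance estimator has error at most $4u$ with probability $1-p$, using $O(u^{-2}\log(N/p))$ samples (Devroye and Lugosi, 2001, Chapters 6–7).

Take $u=\eta A^{-w}/8$, and discard the models farther than $4u$ from an estimate. Stop after at most $1+ZJ$ tests, and choose $p$ so that all estimates succeed with probability $3/4$. We work on this event, on which the true model survives.

Replacing $w$ uniform actions by arbitrary ones multiplies $\pi(\tau)$ by at most $A^w$. So after $\pi$ is tested, every survivor satisfies
$$\|P^{\tilde\pi}-P'^{\tilde\pi}\|\le\eta\tag{5}$$
for each $\tilde\pi$ that follows $\pi$ before some step, acts arbitrarily for $w$ steps, and then plays $a_0$.

These tests use at most $A^{2w+2}(2LSH)^{C_\gamma}\varepsilon^{-2}$ episodes. If the loop ends, the final model predicts every value to within $\varepsilon$, so its optimal policy is $2\varepsilon$-optimal. It remains to show that the loop ends within $1+ZJ$ tests.

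**Linear maps between two models.** Fix a candidate. To each history $\tau=\tau_h$ with $h\le H'$ we attach two vectors and a label.

- If $h<W$, let $x(\tau)=\alpha(\tau)$ and $y(\tau)=\alpha'(\tau)$. Let $\Lambda$ be the set of all true contexts.
- If $h\ge W$, let $\Lambda=\Lambda(\tau_W)$. Obtain $x(\tau)$ from $\alpha(\tau)$ by zeroing the entries outside $\Lambda$. Obtain $y(\tau)$ from $\alpha'(\tau)$ by zeroing those outside $\Lambda'(\tau_W)$.

The label of $\tau$ is $\ell(\tau)=(h,s_h,\Lambda)$. There are at most $Z$ labels, and *$x(\tau)$ and $\ell(\tau)$ depend only on the true model*. The discarded mass $r(\tau)=\|\alpha(\tau)-x(\tau)\|+\|\alpha'(\tau)-y(\tau)\|$ satisfies $\sum_{\tau_h}\pi(\tau_h)r(\tau_h)\le2\eta$.

For $h\le W$, let $G_{h,s,\Lambda}$ be the restriction to $\mathbb R^\Lambda$ of $(M'_{h,s})^+M_{h,s}$, using the left inverse from Lemma C.1. This map has norm at most $2$ and satisfies (4) for all pairs $(x,y)$.

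For $W<h\le H'$, let $G_{h,s,\Lambda}$ be given by Lemma C.2, applied to $M_{h,s}$, $M'_{h,s}$ and the pairs $(x(\tau),y(\tau))$ with that label. Its hypothesis holds by Lemma C.1 and the choice of $w$.

For a label $\ell=(h,s,\Lambda)$ with $h<H'$, define a seminorm on $\mathbb R^\Lambda$ by
$$N_\ell(v)=\max_a\sum_{s'}\big\|D'_{s,a,s'}G_{h,s,\Lambda}v-G_{h+1,s',\Lambda}D_{s,a,s'}v\big\|.$$
For $h=H'$, define
$$N_\ell(v)=\max_\sigma\|M^\sigma v-M'^\sigma G_\ell v\|.$$
Here $\sigma$ ranges over continuation policies from $s$, and the columns of $M^\sigma$ are the laws of the remaining trajectory in each context. In both cases $N_\ell\le2B\|\cdot\|$. Set
$$E_\ell(\pi)=\sum_{\tau:\ell(\tau)=\ell}\pi(\tau)N_\ell(x(\tau)),\qquad\Delta_h(\pi)=\sum_{\tau_h}\pi(\tau_h)\|y(\tau_h)-G_{\ell(\tau_h)}x(\tau_h)\|.$$

**An incorrect prediction makes some $E_\ell$ large.** Abbreviate the maps at consecutive steps by $G$ and $G_+$. For each transition,
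$$D'y-G_+Dx=D'(y-Gx)+(D'G-G_+D)x.\tag{6}$$
Also $\sum_{s'}\|D'_{s,a,s'}v\|=\|v\|$ for all $v$. Thus $\Delta_{h+1}(\pi)$ is at most $\Delta_h(\pi)$ plus the sum of $E_\ell(\pi)$ over the labels at step $h$. The only exception is $h+1=W$, where truncation adds at most $\eta+2\eta$.

At step $H'$, we use the last seminorm and restore the discarded mass, which costs at most $2\eta$. For every policy this gives
$$\|P^\pi-P'^\pi\|\le5\eta+\Delta_1+\sum_\ell E_\ell(\pi).$$
After the first test, $\Delta_1\le2\eta$ by (5). Since $7\eta\le\varepsilon/2$, every survivor satisfies
$$\|P^\pi-P'^\pi\|>\varepsilon\quad\Longrightarrow\quad E_\ell(\pi)\ge\kappa\text{ for some }\ell.\tag{7}$$

**A tested policy makes every $E_\ell$ small.** Suppose the candidate has survived the test of $\pi$. The sum
$$\sum_{\tau_h}\pi(\tau_h)\|M_{h,s_h}\alpha(\tau_h)-M'_{h,s_h}\alpha'(\tau_h)\|$$
is the distance between the trajectory laws when $\pi$ is followed by $a_0$ from step $h$ on. By (4), (5) and the bound on $r$, we get $\Delta_h(\pi)\le3B\eta$.

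For $h<H'$, extend $\pi$ at each $\tau_h$ by the action attaining the maximum in $N_\ell(x(\tau_h))$. The same argument at step $h+1$ bounds the weighted sum of $\|D'y-G_+Dx\|$ by $3B\eta$. By (6), $E_\ell(\pi)\le6B\eta$.

For $h=H'$, extend each history by its maximizing continuation, which has $w$ actions. Then (5) gives $E_\ell(\pi)\le\Delta_{H'}(\pi)+2\eta+\eta$. In both cases,
$$E_\ell(\pi)\le6B\eta=\xi.\tag{8}$$

**Counting rounds.** In each round of the loop, one of the two disagreeing survivors is more than $\varepsilon$ from the truth under the chosen policy $\pi_j$. Assign to the round a label $\ell$ given by (7), that survivor's seminorm $N_\ell$, and the family
$$X_j=\big(\pi_j(\tau)x(\tau)\big)_{\ell(\tau)=\ell}.$$
The survivor has passed all earlier tests, so (8) holds for all earlier policies. By Lemma C.3, each label is assigned to fewer than $J$ rounds. The loop therefore has fewer than $ZJ$ rounds. ∎

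## Appendix D: Proofs for Section 5

### D.1 Proof of Theorem 5.1

Let $\eta=\varepsilon^{1+\gamma/3}$, $k=\lceil C/\gamma\rceil$ and $W=\lfloor H_{\rm list}(L,\eta,\delta_k)\rfloor+2$. By Definition 2.1 and Lemma 2.2(b),
$$W\le(1+\gamma)H_{\rm list}(L,\varepsilon,\delta)+2.$$
If $H\le W$, use exact backward induction over histories.

Otherwise we use a grid of beliefs, as in Lovejoy (1991). Let $\xi=1/\lceil Hk/(\varepsilon-\eta)\rceil$, so that $1/\xi\le C_\gamma H/\varepsilon$. To *round* a vector $x\ge0$, lower each entry to the nearest multiple of $\xi\|x\|$. A $k$-sparse vector loses mass at most $k\xi\|x\|$.

Define $x(\tau_h)=\alpha(\tau_h)$ for $h<W$. At step $W$, keep the entries of $\alpha(\tau_W)$ in the list, and round. At each later step, multiply by $D_{s,a,s'}$ and round. Then $0\le x(\tau)\le\alpha(\tau)$. By Proposition 2.3, every policy and step satisfy
$$\sum_{\tau_h}\pi(\tau_h)\|x(\tau_h)\|\ge1-\eta-Hk\xi\ge1-\varepsilon.$$
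Hence the surrogate value
$$\hat V(\pi)=\sum_h\sum_{\tau_h,a}\pi(\tau_h)\pi(a\mid\tau_h)\|x(\tau_h)\|R_h(s_h,a)$$
lies in $[V(\pi)-\varepsilon,V(\pi)]$. It suffices to maximize $\hat V$.

From step $W$ on, the optimal continuation value depends only on $(h,s_h,x)$, and it is positively homogeneous in $x$. Each $x$ that occurs is a multiple of one of at most $L^k(1+1/\xi)^k$ grid vectors. Backward induction over these vectors takes time $(LSAH/\varepsilon)^{C_\gamma}$. The earlier steps are solved by backward induction over the $O((SA)^W)$ histories. ∎

### D.2 Choosing the observation channel

A *step density* is a positive function on $[-1,1]$ with mean one that is constant on each of $K$ equal subintervals, where $K$ is a power of two. For step densities write $\mathrm{KL}(g\|f)=\mathbb E[g\log(g/f)]$. Put
$$r=\inf_{0<t<1}\frac{tb_1+(1-t)b_2}{\psi_\delta(t)}.$$
In the setting of Theorem 5.3, $H_{\rm list}=(r+o(1))\log A$.

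**Lemma D.1.** For $0<r'<r$ there are step densities $f$ and $g$, with $f$ rational-valued, such that
$$\mathbb E[Uf]>\delta,\qquad r'\,\mathrm{KL}(g\|f)<b_1,\qquad r'\,\mathrm{KL}(g\|1)<b_2.$$

*Proof.* Let $\mathcal F$ be the convex set of step densities with $\mathbb E[Uf]>\delta$. It is $L^1$-dense among the feasible functions: mix a feasible function with a positive density of mean greater than $\delta$, and average over small dyadic intervals. Since $|\mathbb Ef^t-\mathbb E\tilde f^t|\le(\mathbb E|f-\tilde f|)^t$, the supremum defining $\psi_\delta$ may be taken over $\mathcal F$.

Let $\mathcal C\subset\mathbb R^2$ consist of the points that strictly exceed $(\mathrm{KL}(g\|f),\mathrm{KL}(g\|1))$ in both coordinates, for some $f\in\mathcal F$ and some step density $g$. This set is open and upward closed. It is convex by the joint convexity of relative entropy.

Suppose $(b_1,b_2)/r'\notin\mathcal C$. A separating line gives $t\in[0,1]$ with
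$$\frac{tb_1+(1-t)b_2}{r'}\le\inf_{f,g}\big\{t\,\mathrm{KL}(g\|f)+(1-t)\,\mathrm{KL}(g\|1)\big\}.$$
For $t\in\{0,1\}$ the right side is zero, which is impossible. For other $t$, the choice $g\propto f^t$ makes the expression in braces equal to $-\log\mathbb Ef^t$. The right side is then at most $\psi_\delta(t)$, contradicting $r'<r$.

All three inequalities are strict, so $f$ can be perturbed to take rational values. ∎

### D.3 Proof of Theorem 5.3

Fix a rational $r'\in[(1-\gamma/2)r,r)$. Take $f$ and $g$ from Lemma D.1, with values $f_i$ and $g_i$ on a common partition into $K$ intervals.

Consider an $\ell$-CNF formula with $n$ variables and $N=n^{O(\ell)}$ clauses, where $\ell$ is fixed and $n$ is large. Choose the least $w$ such that $A=2^w$ and $J=\lfloor r'\log A\rfloor$ satisfy $wJ\ge n$. Then $w,J=\Theta(\sqrt n)$ and $wJ=(1+o(1))n$.

Split the variables into $J$ blocks of at most $w$ variables. Take $L=\lceil A^{b_2}\rceil$ equally likely contexts, and divide them as evenly as possible among the clauses.

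**Observations.** Let $d=\lceil\log_2L\rceil$. Let $\mathbb F$ be the smallest field of characteristic two with size $q\ge32NJKd$. Give each context $m$ a distinct polynomial $P_m$ over $\mathbb F$ of degree less than $d$. Fix a map $\chi:\mathbb F\to[K]$ with fibers of equal size. For $o=(y,u,v)\in\mathbb F^3$, define
$$i_m(o)=\chi\big(uP_m(y)+v\big),\qquad p_m(o)=f_{i_m(o)}/q^3.$$

For uniform $o$, the label $i_m(o)$ is uniform on $[K]$, so $p_m$ is a distribution. For $m\ne l$, we have $P_m(y)\ne P_l(y)$ with probability at least $1-d/q$. Given such a $y$, the two labels are independent and uniform. By (2), for large $n$,
$$D_{\rm TV}(p_m,p_l)\ge(1-d/q)\,\mathbb E[Uf]\ge\delta.\tag{9}$$
Also, for uniform $o$ and all $i,i'\in[K]$,
$$\Pr[i_m(o)=i,\ i_l(o)=i']\le K^{-2}(1+Kd/q).\tag{10}$$

**The LMDP.** The horizon is $H=J+1$. The states are triples $(j,z,o)\in[J+1]\times\{0,1\}\times\mathbb F^3$, and the initial state is $(1,0,0)$. At counter $j\le J$, an action in $\{0,1\}^w$ assigns the $j$-th block of variables. In context $m$, a transition does three things:

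- it increases the counter, capped at $J+1$;
- it sets the flag $z$ to one if the assigned block satisfies the clause of $m$, and otherwise leaves it unchanged;
- it draws a fresh $o\sim p_m$.

The only reward is $z$, paid at step $H$.

By (9), the LMDP is $\delta$-strongly separated. It has $S=n^{O(\ell)}\le e^{(\log\log A)^2}$ states and horizon $H\le H_{\rm list}$. It can be written down in time $2^{O(\sqrt n)}$. If the formula is satisfiable, then $V^\star=1$.

**The gap.** Suppose the formula is unsatisfiable, and fix a deterministic optimal policy. Each observation sequence $\mathbf o\in(\mathbb F^3)^J$ determines the actions that the policy takes while the flag stays zero. These actions violate some clause. If a context of that clause emits $\mathbf o$, the reward is zero. Therefore
$$1-V^\star\ge\mathbb E_{\mathbf o\text{ uniform}}\ \min_{\text{clauses }e}\ \frac1L\sum_{m\text{ of clause }e}\ \prod_{j=1}^Jf_{i_m(o_j)}.\tag{11}$$

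Let $\mathcal B\subset[K]^J$ be a type class in which each symbol $i$ occurs $Jg_i/K+O(1)$ times. The product $\prod_jf_{i_j}$ takes a single value $F$ on $\mathcal B$. With $\beta=|\mathcal B|K^{-J}$, Stirling's formula gives
$$\beta=e^{-J\,\mathrm{KL}(g\|1)+O(\log J)},\qquad\beta F=e^{-J\,\mathrm{KL}(g\|f)+O(\log J)}.$$
By Lemma D.1, there is a constant $c_0>0$ such that, for large $n$,
$$L\beta\ge A^{c_0},\qquad\beta F\ge A^{c_0}\varepsilon.\tag{12}$$

For uniform $\mathbf o$, let $Y_e$ count the contexts of clause $e$ whose label sequence lies in $\mathcal B$. Its mean satisfies $\mu_e\ge L\beta/(2N)\ge16N$, by (12) and $N=A^{o(1)}$. By (10),
$$\mathbb EY_e^2\le\mu_e+\mu_e^2(1+Kd/q)^J.$$
The choice of $q$ then gives $\operatorname{Var}Y_e\le\mu_e^2/(8N)$.

By Chebyshev's inequality and a union bound, with probability at least $1/2$ every clause has $Y_e\ge\mu_e/2\ge L\beta/(4N)$. Substituting in (11) and using (12),
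$$1-V^\star\ge\frac{\beta F}{8N}>2\varepsilon.$$

**Conclusion.** An estimate of $V^\star$ to within $\varepsilon$ thus decides satisfiability. Since $S=A^{o(1)}$, the assumed algorithm would run in time
$$A^{(1-\gamma+o(1))\,r\log A}=2^{((1-\gamma)r/r'+o(1))\,n}=O\big(2^{(1-\gamma/2)n}\big).$$
The last step uses $(1-\gamma)/(1-\gamma/2)<1-\gamma/2$. The saving $\gamma/2$ does not depend on $\ell$, which contradicts SETH. ∎
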